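# AoI in Long Bufferless Tandems with Source-Dependent Exponential Service: Preemption Starves the Slow Source, Blocking Starves the Fast One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Poisson sources send status updates through $n$ identical bufferless servers in tandem. Service times are independent and exponential, and one source is served at a higher rate than the other. Either all servers preempt or all servers block, without regard to the source. For fixed rates and $n\to\infty$, we show that the average age of information (AoI) of one source grows linearly in $n$, while that of the other grows exponentially. Preemption starves the slow source, and blocking starves the fast one. We obtain the limiting moment generating function (MGF) of the rescaled AoI of the starved source, and the exact asymptotics of both average ages, including the constants. The growth rate has a phase transition in the arrival rates. An exponential lower bound also holds for any number of sources and non-identical servers with bounded rates, provided that one source is the fastest (under preemption) or the slowest (under blocking) by a fixed margin at every server. The proofs map both policies to the same biased voter model.

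## I. Introduction

A monitor that tracks a remote process needs recent samples of it. The age of information (AoI) [1] quantifies this need. If the newest sample of a source held by the sink at time $t$ was taken at time $U(t)$, the AoI of that source is $t-U(t)$. Samples often pass through several transmission and processing stages, which they share with other sources.

Moltafet, Leinonen and Codreanu [2] studied Poisson sources that share two bufferless exponential servers, one for transmission and one for computation. They used stochastic hybrid systems [3], [4] to find the MGF of the AoI under a preemptive policy and a blocking policy. Preemption was better in all their experiments. In their model, the service rate of a packet does not depend on its source.

In this paper, we ask what happens when the packets of one source need more work than those of another, and the number $n$ of stages is large. With equal service rates, every source has average AoI $O(n)$. We show that any fixed difference between the service rates of two sources makes the average AoI of one of them exponential in $n$. The policy decides which one, and the arrival rates affect only how quickly its AoI grows. In particular, the slow source is exponentially better off under blocking than under preemption. Moreover, in a long blocking line, serving the packets of a source *faster* than those of its competitor makes its own AoI exponentially *larger*.

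Apart from [2], the closest works treat either one source or one server. For one source, Yates [4], [5] found the AoI in a line of preemptive exponential servers, and Bedewy, Sun and Shroff [6] proved that preemption is optimal in multihop networks with exponential service. Kam, Molnar and Kompella [7] analyzed short blocking lines. Sinha et al. [8] gave recursions for the mean peak AoI in lines of any length under both policies. Doğan and Akar [9] allowed source-dependent service times at a single bufferless server. Exponential starvation needs both several sources and many servers, and to our knowledge it has not been identified before.

Our main tool is the biased voter model [10]. Its graphical construction and the takeover by the favored type are classical [11]; for the unbiased one-directional version, see also [12]. We show that both packet management policies reduce to this model, calculate its switching rate exactly, and deduce the AoI.

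## II. System Model

Sources 1 and 2 generate packets according to independent Poisson processes with rates $\lambda_1,\lambda_2>0$, and $\lambda=\lambda_1+\lambda_2$. Packets visit servers $1,\dots,n$ in order and then reach the sink. No server has a waiting room. At each server, a source $c$ packet has an exponential service time with rate $\mu_c$, independently of everything else. We assume $\mu_1>\mu_2>0$ and put
$$\delta=\mu_1-\mu_2,\qquad \bar\mu=(\mu_1+\mu_2)/2 .$$
The system is stationary. We write $\Delta_c$ for the AoI of source $c$ and $M_{\Delta_c}(s)=\mathbb E[e^{s\Delta_c}]$ for its MGF. Limits are taken as $n\to\infty$ with the rates fixed.

### A. Packet Management Policies

We use the two policies of [2], with the same policy at every server. When a packet reaches a busy server, the *preemptive policy* discards the packet in service, whereas the *blocking policy* discards the newcomer.

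Under preemption, we call source 1 *favored* and source 2 *starved*. Under blocking, we call source 2 favored and source 1 starved. The subscripts $+$ and $-$ refer to the favored and the starved source, respectively. Let
$$Q(x)=x^2+(\lambda+\delta)x+\lambda_+\delta. \tag{1}$$
Since $Q(0)>0>Q(-\delta)$, the roots of $Q$ are $-\gamma$ and $-\gamma'$ with $0<\gamma<\delta<\gamma'$. We also put
$$\beta=Q(-\delta/2)=\frac\delta2\Big(\lambda_+-\lambda_--\frac\delta2\Big),\qquad \theta_*=\min\Big\{\gamma,\frac\delta2\Big\},\qquad g=1+\frac{\theta_*(\delta-\theta_*)}{\mu_1\mu_2}>1. \tag{2}$$

### B. Summary of the Main Results

Let $r_n$ be the number of times per unit time that the sequence of delivered packets switches from the favored source to the starved source.

**Theorem 1.** *Under either policy, for $0<z<1$,*
$$\sum_{n\ge1}r_nz^{n-1}=\frac{\lambda_1\lambda_2\mu_1\mu_2}{\lambda\,(k^2+\lambda k+\beta)},\qquad k=\sqrt{\bar\mu^2-\mu_1\mu_2z}. \tag{3}$$
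*The MGF of the AoI of the starved source satisfies*
$$\lim_{n\to\infty}M_{\Delta_-}(s\,r_n)=\frac1{1-s}\qquad\text{for every } s<1, \tag{4}$$
*and its average AoI satisfies*
$$\mathbb E[\Delta_-]\sim\frac1{r_n}\sim\begin{cases}\dfrac{2\sqrt\pi\,\beta^2}{\lambda_1\lambda_2\bar\mu^3}\;n^{3/2}g^n, & \lambda_+-\lambda_->\delta/2,\\[3mm] \dfrac{\sqrt\pi\,\lambda^2}{\lambda_1\lambda_2\bar\mu}\;n^{1/2}g^n, & \lambda_+-\lambda_-=\delta/2,\\[3mm] \dfrac{\lambda(\lambda+\delta-2\gamma)}{\lambda_1\lambda_2(\delta-2\gamma)}\;g^n, & \lambda_+-\lambda_-<\delta/2.\end{cases} \tag{5}$$
*In the first two cases $g=(\mu_1+\mu_2)^2/(4\mu_1\mu_2)$, which does not depend on the arrival rates.*

*Proof.* See Section IV-D and the Appendix. ∎

**Theorem 2.** *Under either policy, the favored source has $\mathbb E[\Delta_+]\sim n/\mu_+$.*

*Proof.* See Section IV-E. ∎

The last theorem concerns a more general system. There are finitely many independent Poisson sources, at least two, and source $c$ has exponential service rate $\mu_{c,j}>0$ at server $j$.

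**Theorem 3.** *Suppose that there are $\delta>0$ and a source $+$ such that, for all $c\ne+$ and all $j$,*

- *$\mu_{+,j}\ge\mu_{c,j}+\delta$ if the policy is preemptive, in which case put $a_j=\mu_{+,j}-\delta$;*
- *$\mu_{+,j}\le\mu_{c,j}-\delta$ if the policy is blocking, in which case put $a_j=\mu_{+,j}$.*

*Let $b_j=a_j+\delta$, let $\lambda_-$ be the total arrival rate of the other sources, and define $Q$ and $\gamma$ as in (1) with $\lambda=\lambda_++\lambda_-$. Then, for every $n\ge1$, $c\ne+$ and $0<\theta<\gamma$,*
$$\mathbb E[\Delta_c]\ge\frac{1}{2Ka_nb_n^2}\prod_{j=1}^{n-1}\Big(1+\frac{\theta(\delta-\theta)}{a_jb_j}\Big)-\frac1{b_n},\qquad K=\frac{\lambda_-(\lambda+\delta-\theta)}{\lambda(\delta-\theta)Q(-\theta)}. \tag{6}$$
*In particular, if $\delta$ is fixed and the service rates are bounded, the average AoI of every source other than $+$ grows at least exponentially in $n$.*

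*Proof.* See Section IV-F. ∎

## III. The Voter Model Technique

Fix positive numbers $\lambda_+,\lambda_-,\delta,a_1,\dots,a_n$, and let $\lambda=\lambda_++\lambda_-$ and $b_j=a_j+\delta$. Consider the following Markov chain $\eta=(\eta_0,\dots,\eta_n)$ on $\{0,1\}^{n+1}$. Site $0$ jumps from $0$ to $1$ at rate $\lambda_+$ and from $1$ to $0$ at rate $\lambda_-$. Site $j\ge1$ jumps
$$0\to1\ \text{ at rate } b_j\eta_{j-1},\qquad 1\to0\ \text{ at rate } a_j(1-\eta_{j-1}). \tag{7}$$
This is a one-directional biased voter model driven at its boundary.

In stationarity, let $u_j=\Pr(\eta_j=0)$, and let $r_j$ be the rate of $1\to0$ jumps of $\eta_j$. Neither depends on $n\ge j$. Section IV shows that this $r_n$ agrees with the one in Theorem 1. Upward and downward jumps have the same rate, so
$$r_j=a_j\Pr(\eta_{j-1}=0,\eta_j=1)=b_j\Pr(\eta_{j-1}=1,\eta_j=0).$$
It follows that
$$r_j=\frac{a_jb_j}{\delta}(u_{j-1}-u_j),\qquad r_j\le b_ju_j. \tag{8}$$
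Counting jumps also gives
$$\Pr\big(\eta_j(t)=0\text{ for some }t\in[0,T]\big)\le u_j+r_jT. \tag{9}$$

We construct the chain from independent Poisson processes of marks on the time axis:

- Site $0$ has *plus* marks at rate $\lambda_+$ and *minus* marks at rate $\lambda_-$. They set $\eta_0$ to $1$ and $0$, respectively.
- Site $j\ge1$ has *copy* marks at rate $a_j$, which set $\eta_j$ to $\eta_{j-1}$.
- Site $j\ge1$ has *spread* marks at rate $\delta$, which set $\eta_j$ to $\max\{\eta_j,\eta_{j-1}\}$.

A *path* from $(j,t)$ runs backward in time. At a copy mark of its current site it must step down one site. At a spread mark it may stay or step down. At site $0$ it ends at the first mark it meets. The stationary chain is obtained by setting $\eta_j(t)=1$ if and only if some path from $(j,t)$ ends at a plus mark. Almost surely no two marks are simultaneous, so two paths cannot change order without meeting.

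Let $Z_n$ be a sum of independent exponential variables with rates $\lambda,a_1,\dots,a_n$. The path from $(n,\tau)$ that never steps at a spread mark has duration distributed as $Z_n$. No path started at a time $t\ge\tau$ can get above it or outlast it. If it ends after time $0$, the state at time $0$ therefore has no influence from time $\tau$ on. Thus a chain $\eta'$ started at time $0$ in any state, and driven by the same marks as the stationary chain $\eta$, satisfies
$$\Pr\big(\eta'(t)=\eta(t)\text{ for all }t\ge\tau\big)\ge1-\Pr(Z_n\ge\tau). \tag{10}$$

The first lemma makes the chain solvable. Its weight $(a_j/b_j)^{\eta_j}$ is the one that appears in the self-duality of the biased voter model; see [13]. For $x>0$, define
$$w_j(t)=\mathbb E\Big[e^{-\delta\int_0^t\eta_j(v)\,dv}\Big],\qquad F_j(x)=\int_0^\infty e^{-xt}\big(w_j(t)-e^{-\delta t}\big)\,dt.$$
The integrand is nonnegative, and $F_j(x)\le1/x$.

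**Lemma 1.** *We have $u_0=\lambda_-/\lambda$ and, for $x>0$ and $j\ge1$,*
$$F_0(x)=\frac{\delta u_0(x+\lambda+\delta)}{(x+\delta)Q(x)}, \tag{11}$$
$$(a_j-x)(b_j+x)F_j(x)=a_jb_jF_{j-1}(x)-\delta u_j. \tag{12}$$

*Proof.* Let $y_i$ be the Laplace transform of $\mathbb E[e^{-\delta\int_0^t\eta_0}\mid\eta_0(0)=i]$. The backward equations are
$$(x+\lambda_+)y_0-\lambda_+y_1=1,\qquad (x+\lambda_-+\delta)y_1-\lambda_-y_0=1.$$
Hence $y_0=(x+\lambda+\delta)/Q(x)$ and $y_1=(x+\lambda)/Q(x)$. Subtracting $1/(x+\delta)$ from $u_0y_0+(1-u_0)y_1$ gives (11).

Now fix $j\ge1$ and write $a=a_j$, $b=b_j$ and $q=a/b$. The trajectory of $\eta_{j-1}$ is independent of the marks at site $j$. Conditionally on it, $\eta_j$ is a two-state chain with the time-dependent rates (7). Since $b(q-1)=-\delta$ and $a(1-q)=\delta q$, its generator maps $q^{\eta_j}$ to $\delta(\eta_j-\eta_{j-1})q^{\eta_j}$. Therefore
$$q^{\eta_j(t)-\eta_j(0)}\exp\Big(-\delta\int_0^t(\eta_j-\eta_{j-1})\,dv\Big)$$
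is conditionally a martingale with mean one. Put $W=e^{-\delta\int_0^t\eta_j}$. Multiplying the martingale by $e^{-\delta\int_0^t\eta_{j-1}}$ and taking expectations gives
$$w_{j-1}(t)=\mathbb E\Big[\Big(1+\frac\delta a\eta_j(0)\Big)\Big(1-\frac\delta b\eta_j(t)\Big)W\Big].$$

By stationarity, we may differentiate $w_j$ by moving either endpoint of the interval of integration. This gives
$$w_j'=-\delta\,\mathbb E[\eta_j(0)W]=-\delta\,\mathbb E[\eta_j(t)W],\qquad w_j''=\delta^2\,\mathbb E[\eta_j(0)\eta_j(t)W].$$
Hence $ab\,w_j-\delta w_j'-w_j''=ab\,w_{j-1}$. The functions $f_i(t)=w_i(t)-e^{-\delta t}$ satisfy the same equation, with $f_j(0)=0$ and $f_j'(0)=\delta u_j$. Its Laplace transform is (12). ∎

The second lemma shows that separate visits of $\eta_n$ to $0$ do not cluster. The comparison with independent copies follows Arratia's argument for coalescing random walks [14].

**Lemma 2.** *For $t_1<t_2$,*
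$$\Pr\big(\eta_n(t_1)=\eta_n(t_2)=0\text{ and }\eta_n(v)=1\text{ for some }v\in(t_1,t_2)\big)\le u_n^2.$$

*Proof.* Suppose that $\eta_n(t_1)=\eta_n(t_2)=0$, so that all paths from $(n,t_1)$ and $(n,t_2)$ end at minus marks. Suppose also that a path $P_1$ from $(n,t_1)$ and a path $P_2$ from $(n,t_2)$ occupy the same site at some time $t_0\le t_1$.

Let $P$ be any path from $(n,v)$ with $t_1<v<t_2$. If $P$ met neither $P_1$ nor $P_2$, it would lie strictly above $P_2$ on $[t_0,v]$, and in particular would not have ended. It would also lie strictly below $P_1$ on $[t_0,t_1]$. This is impossible at time $t_0$. So $P$ meets one of them, and from then on it is the continuation of a path from $(n,t_1)$ or $(n,t_2)$. It therefore ends at a minus mark, and $\eta_n(v)=0$.

The event in the lemma thus implies that the two families of paths never meet and that both end only at minus marks. In reversed time, the set of sites occupied by a family is a Markov chain driven by the marks at those sites. Until the two families meet, they use different marks. Up to that time they have the same joint law as two independent families. Hence the probability that they never meet and end only at minus marks is the same as for independent families, for which it is at most $u_n^2$. ∎

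## IV. AoI Analysis Using the Voter Model Technique

We attach a source label $\xi_j(t)$ to the output of each server $j$, and regard packet generation as a departure from server $0$. Sections IV-A and IV-B apply to the general system of Theorem 3.

### A. Preemptive Policy

Let $\xi_j(t)$ be the source of the *last* packet that left server $j$ by time $t$. This is a labeled version of the fake-update device of [5]. The label $\xi_0$ is set to $c$ at rate $\lambda_c$.

If server $j$ is busy, it holds the last packet that left server $j-1$. If it is idle, that packet has completed service, so $\xi_j=\xi_{j-1}$. A service completion at server $j$ sets $\xi_j$ to $\xi_{j-1}$ and changes no other label. Thus, whenever the two labels differ,
$$\xi_j\text{ takes the value }\xi_{j-1}\text{ at rate }\mu_{\xi_{j-1},\,j}. \tag{13}$$

### B. Blocking Policy

Here we look forward in time. Include in the system state the source $\xi_0(t)$ of the next packet to be generated. It is redrawn at each generation, so it is again set to $c$ at rate $\lambda_c$. For $j\ge1$, let $\xi_j$ be the source of the packet in server $j$ if that server is busy, and let $\xi_j=\xi_{j-1}$ otherwise. The nearest packet at or before server $j$ cannot be blocked before it leaves server $j$. Hence $\xi_j(t)$ is the source of the *next* packet to leave server $j$.

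Consider a departure from server $j$. If server $j+1$ is busy, its packet stays. If it is idle, it receives a packet whose source already equals $\xi_{j+1}$. In both cases the labels after $j$ are unchanged. For $j\ge1$, server $j$ becomes idle, so $\xi_j$ is set to $\xi_{j-1}$. Finally, if $\xi_j\ne\xi_{j-1}$, then server $j$ is busy with a packet of source $\xi_j$. Thus, whenever the two labels differ,
$$\xi_j\text{ takes the value }\xi_{j-1}\text{ at rate }\mu_{\xi_j,\,j}. \tag{14}$$

In (13) a fast label spreads quickly, whereas in (14) it is overwritten quickly. This is why the two policies favor opposite sources.

### C. From the Labels to the AoI

The rates (13) and (14) depend only on $\xi$. Hence $\xi$ is a Markov chain with respect to the history of the whole system.

In the two-source system, put $\eta_j=1$ if $\xi_j$ is the favored source, and $\eta_j=0$ otherwise. *Under both policies*, $\eta$ is the chain (7) with $a_j=\mu_2$ and $b_j=\mu_1$. The $1\to0$ jumps of $\eta_n$ correspond one to one to the switches from the favored to the starved source at the sink. The two definitions of $r_n$ therefore agree.

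Call a packet *new* if it is generated after time $0$, and let $D_c$ be the first delivery time of a new source $c$ packet. The AoI of source $c$ at time $t$ is less than $t$ exactly when $D_c\le t$. By stationarity, $\Delta_c$ and $D_c$ have the same law. Let $H_c=\inf\{t\ge0:\xi_n(t)=c\}$. We have $\xi_n=c$ immediately after a source $c$ delivery under preemption, and immediately before it under blocking. Hence, also in the general system,
$$\Delta_c\overset{d}{=}D_c\ge H_c. \tag{15}$$

For an upper bound in the two-source system, we use a *token*. A token released at time $y$ enters server 1 at the first packet generation after $y$. It moves on from each server at the next service completion of that server. Let $T(y)$ be the time at which it leaves server $n$. It has two properties.

1. The server holding the token is always busy, so the token moves at rate at least $\mu_2$. For any stopping time $y$, conditionally on the past, $T(y)-y$ is stochastically at most $Z_n$.
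2. Each server is empty just after the token leaves it. By induction along the line, all packets delivered after $T(y)$ were generated after $y$. Under preemption, the same holds for the packet delivered at $T(y)$, because a server keeps the last packet offered to it.

We write $\le_{\rm st}$ for the usual stochastic order.

**Lemma 3.** *In the two-source system, suppose that $H_c\le_{\rm st}Y$ from every initial state of $\eta$. Then $\Delta_c\le_{\rm st}Z_n+Y+Z_n'$, where the three terms are independent and $Z_n'$ is a copy of $Z_n$.*

*Proof.* Let $\sigma$ be the first time $t\ge T(0)$ with $\xi_n(t)=c$. Under preemption, the last packet delivered by time $\sigma$ is new and belongs to source $c$. Under blocking, the same is true of the first packet delivered after $\sigma$, and that delivery occurs by time $T(\sigma)$. In both cases,
$$D_c\le T(\sigma)=T(0)+\big(\sigma-T(0)\big)+\big(T(\sigma)-\sigma\big).$$
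Apply the strong Markov property at $T(0)$ and at $\sigma$. ∎

### D. The Starved Source

#### 1) Calculation of $r_n$

Fix $0<z<1$ and let $x=k-\delta/2$, with $k$ as in (3). Then $x>0$ and
$$(\mu_2-x)(\mu_1+x)=\mu_1\mu_2z,\qquad x(x+\delta)=\mu_1\mu_2(1-z).$$
At this $x$, equation (12) reads $\delta u_j=\mu_1\mu_2\big(F_{j-1}(x)-zF_j(x)\big)$. Multiply by $z^{j-1}$ and sum over $j\ge1$. The sum telescopes, and $z^jF_j(x)\to0$, so
$$\delta\sum_{j\ge1}u_jz^{j-1}=\mu_1\mu_2F_0(x).$$
Using (11), we obtain
$$\sum_{j\ge1}(u_{j-1}-u_j)z^{j-1}=u_0-(1-z)\sum_{j\ge1}u_jz^{j-1}=u_0-\frac{u_0\,x(x+\lambda+\delta)}{Q(x)}=\frac{u_0\lambda_+\delta}{Q(x)}. \tag{16}$$
Since $Q(k-\delta/2)=k^2+\lambda k+\beta$, equations (8) and (16) give (3). The Appendix derives from (3) the asymptotics of $1/r_n$ stated in (5).

The sequence $u_j$ is nonincreasing by (8). As $z\uparrow1$, we have $x\to0$, and (16) tends to $u_0$. Hence $u_j\to0$. Since $r_{j+1}/r_j\to1/g<1$, it follows that
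$$u_n=\frac{\delta}{\mu_1\mu_2}\sum_{j>n}r_j=O(r_n). \tag{17}$$

#### 2) The hitting time $H_-$

Let $p_n$ be the stationary probability that $\eta_n$ takes the value $0$ during $[0,n^3]$. We first show that
$$p_n\sim n^3r_n. \tag{18}$$
The upper bound follows from (9) and (17).

For the lower bound, let $h=1/n$ and
$$E_i=\{\eta_n((i-1)h)=1,\ \eta_n(ih)=0\},\qquad 1\le i\le n^4.$$
Let $J$ be the number of jumps of $\eta_n$ in $(0,h]$, so that $\mathbb E[J]=2r_nh$. The jump rate of $\eta_n$ never exceeds $\mu_1$, and hence $\mathbb E\binom J2\le\mu_1h\,\mathbb E[J]$. The number of $1\to0$ jumps in $(0,h]$ is at most $\mathbf 1_{E_1}+\binom J2$. Taking expectations gives
$$\Pr(E_i)=\Pr(E_1)\ge r_nh(1-2\mu_1h).$$
Consecutive events $E_i$ are disjoint. Any other two intersect with probability at most $u_n^2$, by Lemma 2. Bonferroni's inequality now gives
$$p_n\ge n^3r_n(1-2\mu_1/n)-n^8u_n^2.$$
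By (17) and the exponential decay of $r_n$, the last term is $o(r_n)$. This proves (18).

Next, divide time into blocks of length $L=n^2+n^3$. Each block consists of a *gap* of length $n^2$ followed by a *window* of length $n^3$. With $\nu=\min\{\lambda,\mu_2\}/2$, the Chernoff bound gives
$$\varepsilon_n:=\Pr(Z_n\ge n^2)\le2^{n+1}e^{-\nu n^2}=o(r_n).$$
By (10), whatever the state at the start of a block, the probability that $\eta_n$ takes the value $0$ in its window lies in $[p_n-\varepsilon_n,\,p_n+\varepsilon_n]$.

Put $r_n'=(p_n-\varepsilon_n)/L$, so that $r_n'\sim r_n$ by (18). For large $n$ and every initial state, the Markov property gives
$$\Pr(H_->t)\le(1-p_n+\varepsilon_n)^{\lfloor t/L\rfloor}\le e^{-r_n'(t-L)}. \tag{19}$$

For the stationary initial state, fix $t>0$ and let $i=\lceil t/(r_nL)\rceil$. Applying the Markov property to the first $i$ windows and (9) to the first $i$ gaps, we obtain
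$$\Pr(r_nH_->t)\ge(1-p_n-\varepsilon_n)^i-i\,(u_n+n^2r_n)\longrightarrow e^{-t}. \tag{20}$$

#### 3) Calculation of the limiting MGF

Let $X$ be a unit exponential variable. By (15), (19) and Lemma 3,
$$r_nH_-\le_{\rm st}r_n\Delta_-\le_{\rm st}r_n(Z_n+Z_n'+L)+\frac{r_n}{r_n'}X, \tag{21}$$
where $H_-$ refers to the stationary chain and the terms on the right are independent. The right side converges in law to $X$. Together with (20), this shows that $r_n\Delta_-$ converges in law to $X$.

For each $0<s<1$, the MGF of the right side of (21) tends to $1/(1-s)$, because $r_n$ decays exponentially. Hence $\limsup_n M_{\Delta_-}(sr_n)<\infty$ for every $s<1$. This gives uniform integrability, for large $n$, of $r_n\Delta_-$ and of $e^{sr_n\Delta_-}$ for each $s<1$. We conclude that (4) holds and that $r_n\mathbb E[\Delta_-]\to1$. This proves Theorem 1.

### E. The Favored Source

Let $\tau_j$ be the first time at which a new favored packet leaves server $j$. Then $\tau_j>\tau_{j-1}$, and such a departure occurs at rate at most $\mu_+$. Hence $\mathbb E[\tau_j-\tau_{j-1}]\ge1/\mu_+$, and
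$$\mathbb E[D_+]=\mathbb E[\tau_n]\ge n/\mu_+.$$

For the upper bound, let $m=\lceil\sqrt n\rceil$. Let $G$ be the event that $\eta_j(t)=1$ for all $m\le j\le n$ and $0\le t\le n^2$. By (9), (17) and the exponential decay of $r_j$,
$$\Pr(G^c)\le\sum_{j\ge m}(u_j+n^2r_j)\to0.$$
A busy server $j$ holds a packet of source $\xi_{j-1}$ under preemption and of source $\xi_j$ under blocking. So on $G$, servers $m+1,\dots,n$ hold only favored packets during $[0,n^2]$.

Release a token at time $y\in\{0,n^{3/4}\}$. Let $V_j$ be the integral of the service rate of server $j$ over the token's stay there. The $V_j$ are independent unit exponential variables, and the stay lasts at most $V_j/\mu_2$. In particular, $\Pr(T(y)\le n^2)\to1$. On $G\cap\{T(y)\le n^2\}$, the stay lasts exactly $V_j/\mu_+$ for every $j>m$. By Chebyshev's inequality,
$$\frac{T(y)-y-n/\mu_+}{\sqrt n}\quad\text{is bounded in probability.}$$

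Thus, with probability tending to one, $G$ holds and $T(0)<T(n^{3/4})\le n^2$. The packet delivered at $T(n^{3/4})$ is then new and favored, so $D_+\le T(n^{3/4})$. Consequently, $\Pr(D_+/n>1/\mu_++\epsilon)\to0$ for every $\epsilon>0$.

It remains to pass to expectations. Let $t_n=4\mathbb E[Z_n]=O(n)$. By (10) and Markov's inequality, from every initial state,
$$\Pr(\eta_n(t_n)=1)\ge3/4-u_n\ge1/2$$
for large $n$. Hence $H_+$ is stochastically at most $t_n$ times a geometric variable with mean 2. Lemma 3 gives $\mathbb E[D_+^2]=O(n^2)$, so $D_+/n$ is uniformly integrable. Therefore $\limsup_n\mathbb E[D_+]/n\le1/\mu_+$, which proves Theorem 2.

### F. Many Sources and Non-Identical Servers

In the setting of Theorem 3, let $\tilde\eta_j=\mathbf 1\{\xi_j=+\}$. Site $0$ has the same rates as in Section III. By (13) and (14), site $j\ge1$ jumps up at rate at least $b_j\tilde\eta_{j-1}$ and down at rate at most $a_j(1-\tilde\eta_{j-1})$.

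Couple $\xi$ with the chain $\eta$ in (7) so that, at a site where $\eta_j=\tilde\eta_j$, the two jump together at the smaller of their two rates. If $\eta\le\tilde\eta$, then at such a site the upward rate of $\tilde\eta$ is at least that of $\eta$, and its downward rate is at most that of $\eta$. The order is therefore preserved. The coupled chain is finite, so it has a stationary law supported on ordered pairs. Each marginal chain has a unique stationary law, because its all-favored state can be reached from every state. We may thus assume that both chains are stationary and that $\eta\le\tilde\eta$ at all times.

For $c\ne+$, equations (15), (9) and (8) give $\Pr(\Delta_c\le t)\le u_n(1+b_nt)$. Integrating,
$$\mathbb E[\Delta_c]\ge\frac{(1-u_n)^2}{2b_nu_n}\ge\frac1{2b_nu_n}-\frac1{b_n}. \tag{22}$$

We now bound $u_n$. By Lemma 1, each $F_j$ is a rational function. It has no pole at $a_j$, since it is analytic for $\operatorname{Re}x>0$. By induction, its poles lie in $\{-\gamma,-\gamma',-\delta,-b_1,\dots,-b_j\}\subset(-\infty,-\gamma]$. Hence $w_j(t)-e^{-\delta t}$ is bounded by a polynomial times $e^{-\gamma t}$. The integral defining $F_j(-\theta)$ therefore converges and is nonnegative, and (12) holds at $x=-\theta$:
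$$\big(a_jb_j+\theta(\delta-\theta)\big)F_j(-\theta)+\delta u_j=a_jb_jF_{j-1}(-\theta).$$
Both terms on the left are nonnegative. Drop the second for $j<n$ and the first for $j=n$. Since $F_0(-\theta)=\delta K$ by (11), this gives
$$u_n\le Ka_nb_n\prod_{j=1}^{n-1}\Big(1+\frac{\theta(\delta-\theta)}{a_jb_j}\Big)^{-1}.$$
Substituting in (22) proves Theorem 3.

## V. Validations and Numerical Results

Setting $z=0$ in (3) gives
$$r_1=\frac{\lambda_1\lambda_2\mu_1\mu_2}{\lambda(\mu_1\mu_2+\lambda_+\mu_1+\lambda_-\mu_2)}.$$
This can be checked directly. With one server, the sources of successive deliveries are independent. The switching rate is therefore $\phi_1\phi_2/(\phi_1+\phi_2)$, where $\phi_c$ is the throughput of source $c$. We have $\phi_c=\lambda_c\mu_c/(\lambda+\mu_c)$ under preemption and $\phi_c=\lambda_c/(1+\lambda_1/\mu_1+\lambda_2/\mu_2)$ under blocking. Both give the value above.

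As $\mu_1,\mu_2\to\mu$, equation (3) gives
$$r_2\to\frac{\lambda_1\lambda_2}{\lambda^2}\cdot\frac{\lambda\mu(\lambda+2\mu)}{2(\lambda+\mu)^2}.$$
The second factor is the throughput obtained from the stationary probabilities in [2] when both servers have rate $\mu$.

The assumption $\mu_1\ne\mu_2$ is essential for starvation. With equal rates, the movement of packets is independent of their sources. The times $T(T(0)),T(T(T(0))),\dots$ are deliveries of distinct new packets, each belonging independently to source $c$ with probability $\lambda_c/\lambda$. Hence $\mathbb E[\Delta_c]\le(1+\lambda/\lambda_c)\mathbb E[Z_n]=O(n)$ for both sources and both policies.

Table I evaluates the asymptotic formulas of Theorems 1 and 2. Its entries are leading terms with rounded constants, not simulation results.

**Table I.** Leading terms of the average AoI for $\mu_1=2$, $\mu_2=1$ and $\lambda=5$.

| $(\lambda_1,\lambda_2)$ | Policy | Source 1 (fast) | Source 2 (slow) |
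|---|---|---|---|
| $(4,1)$ | preemptive | $n/2$ | $0.410\,n^{3/2}(1.125)^n$ |
| $(4,1)$ | blocking | $10.8\,(1.0711)^n$ | $n$ |
| $(2.5,2.5)$ | preemptive | $n/2$ | $41.2\,(1.1238)^n$ |
| $(2.5,2.5)$ | blocking | $41.2\,(1.1238)^n$ | $n$ |
| $(1,4)$ | preemptive | $n/2$ | $10.8\,(1.0711)^n$ |
| $(1,4)$ | blocking | $0.410\,n^{3/2}(1.125)^n$ | $n$ |

The table illustrates a general rule for the sum $\mathbb E[\Delta_1]+\mathbb E[\Delta_2]$. For fixed $\lambda$ and $\delta$, the number $\gamma$ is strictly increasing in $\lambda_+$, and $\gamma<\delta/2$ when $\lambda_+<\lambda_-$. By (2), the policy that favors the less frequent source therefore has the strictly smaller $g$. Hence the sum is exponentially smaller under blocking if $\lambda_1>\lambda_2$, and exponentially smaller under preemption if $\lambda_1<\lambda_2$. If $\lambda_1=\lambda_2$, the ratio of the two sums tends to one.

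## VI. Conclusions

For two Poisson sources with different exponential service rates, preemptive and blocking lines of identical bufferless servers reduce to the same biased voter model, with the roles of the sources exchanged. In a long line, the favored source has an average AoI asymptotic to its mean total service time. The AoI of the other source is asymptotically exponentially distributed, with the exponentially large mean (5). The advantage of preemption observed in [2] therefore does not extend to long lines with source-dependent rates. We have not determined the exact growth rates for three or more distinct service rates, or the behavior of lines that mix the two policies.

## Appendix: Asymptotics of $r_n$

Let $A=\lambda_1\lambda_2\mu_1\mu_2/\lambda$ and $z_*=\bar\mu^2/(\mu_1\mu_2)$. The right side of (3) is
$$R(z)=\frac{A}{k^2+\lambda k+\beta},\qquad k=\bar\mu\sqrt{1-z/z_*}.$$
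The map $z\mapsto k$ sends $\mathbb C\setminus[z_*,\infty)$ bijectively onto the half-plane $\operatorname{Re}k>0$. The denominator vanishes at $k_0=\delta/2-\gamma$ and at $\delta/2-\gamma'<0$. Their product is $\beta$, so $k_0$ has the sign of $-\beta$.

We use the following case of the transfer theorem of Flajolet and Odlyzko [15]. Suppose that $R$ is analytic on $\mathbb C\setminus[z_*,\infty)$ and that, as $z\to z_*$,
$$R(z)=c_0+c_1(1-z/z_*)^{\alpha}+O\big(|1-z/z_*|^{\alpha+1/2}\big),$$
with $\alpha=\pm1/2$ and $c_1\ne0$. Then the coefficient of $z^n$ in $R$ is asymptotic to $c_1z_*^{-n}n^{-\alpha-1}/\Gamma(-\alpha)$.

*Case $\beta>0$.* The function $R$ has no pole in the slit plane, $g=z_*$, and $R=A/\beta-A\lambda k/\beta^2+O(|k|^2)$. Hence
$$r_n\sim\frac{A\lambda\bar\mu}{2\sqrt\pi\beta^2}\,n^{-3/2}g^{-(n-1)}=\frac{\lambda_1\lambda_2\bar\mu^3}{2\sqrt\pi\beta^2}\,n^{-3/2}g^{-n}.$$

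*Case $\beta=0$.* Again there is no pole in the slit plane and $g=z_*$. Now $R=A/(\lambda k)+O(1)$, so
$$r_n\sim\frac{A}{\sqrt\pi\lambda\bar\mu}\,n^{-1/2}g^{-(n-1)}=\frac{\lambda_1\lambda_2\bar\mu}{\sqrt\pi\lambda^2}\,n^{-1/2}g^{-n}.$$

*Case $\beta<0$.* The only singularity of $R$ in $|z|<z_*$ is a simple pole at $(\bar\mu^2-k_0^2)/(\mu_1\mu_2)=g$. Since $dk/dz=-\mu_1\mu_2/(2k)$, as $z\to g$ we have
$$R(z)\sim\frac{2k_0A}{(2k_0+\lambda)\mu_1\mu_2\,g}\cdot\frac1{1-z/g}.$$
Subtracting this term leaves a function analytic in $|z|<z_*$. Hence
$$r_n\sim\frac{\lambda_1\lambda_2}{\lambda}\cdot\frac{\delta-2\gamma}{\lambda+\delta-2\gamma}\,g^{-n}.$$

These are the three cases of (5).
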